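\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{url}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\reg}{{\mathrm{reg}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An Elementary Proof of the Optimal Regret Exponent for Bayesian Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park and Lee showed that, with finitely many states and actions, the exponent of the optimal Bayes regret is the smallest multivariate Chernoff information of a minimal set of states having no common optimal action. Their proof combines a hypergraph duality with the error exponent of hypothesis exclusion, whose converse contains most of the difficulty. We give a short proof that invokes neither result. For the converse, we replace the smallest likelihood by a soft minimum. Each new observation multiplies this quantity by a weighted power mean of the densities, so the observations can be integrated out one at a time. No change of measure, law of large numbers, optimality condition, or minimax theorem is needed. The argument covers arbitrary observation spaces and distributions with different supports, without case distinctions.
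\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{hernoff's} theorem \cite{chernoff} gives the exponential rate at which the Bayes error between two distributions vanishes as i.i.d.\ samples accumulate. It has been extended to many other decision tasks. Torgersen \cite{torgersen} expressed the rate for confidence sets of a fixed size, that is, for list hypothesis testing in minimax form, through Hellinger transforms. Moscarini and Smith \cite{moscarini} used large deviations to study the value of large samples in finite decision problems. Mishra, Nussbaum, and Wilde \cite{mishra} proved that the exponent of hypothesis exclusion, where one must name a false hypothesis, is the multivariate Chernoff information.

Park and Lee \cite{park} recently obtained the exponent for every loss function on finite sets of states and actions. They use the bottleneck theorem of Edmonds and Fulkerson \cite{edmonds} to reduce the problem to hypothesis exclusion, and then quote \cite{mishra}. The reduction is short, but the quoted converse is not. It tilts the distributions, applies the law of large numbers, and uses multivariable calculus to find a tilt at which the resulting bound is tight. Boundary points of the simplex and distributions with different supports require further arguments.

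In this paper, we prove the theorem of Park and Lee in full generality, including the part that they quote. Our converse never has to find a good tilt. We follow a soft minimum of the likelihoods as the observations arrive. At each step it is multiplied by a power mean of the one-sample densities, with weights that depend on the past. The Chernoff information is defined by an infimum over \emph{all} weights, so we need to know nothing about the weights that occur. It remains only to let the power mean tend to the geometric mean. Apart from basic integration theory, the proof uses just the standard properties of these means and Dini's theorem.

The ingredients have precedents. Power means of negative order give one-shot bounds on the Bayes error in \cite{santhi,routtenberg,nielsen}. The recursion for the soft minimum is the potential argument for exponential weights in online learning \cite{littlestone,cesabianchi}, which Freund and Schapire \cite{freund} used to prove the minimax theorem. Our achievability proof is the usual Chernoff bound, applied to a decision rule that expresses directly the blocking argument of \cite{edmonds,park}. The step that we believe to be new is to integrate the exponential-weights recursion and so obtain the exact converse.

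\paragraph*{Notations}
We write $\Delta_T$ for the simplex of probability vectors on a finite set $T$, and $x^n$ for $(x_1,\ldots,x_n)$. The $n$th power of a measure $\mu$ is $\mu^{\otimes n}$, and $g^{\otimes n}(x^n):=g(x_1)\cdots g(x_n)$, with $g^{\otimes 0}:=1$. Logarithms are natural, and $-\log 0:=\infty$.

\section{Problem Formulation}
The setting is that of \cite{park}. Let $\mathcal{H}$ and $\mathcal{A}$ be non-empty finite sets of states and actions. We are given
\begin{itemize}
\item a loss $\ell:\mathcal{H}\times\mathcal{A}\to\mathbb{R}$,
\item pairwise distinct probability measures $P_h$, $h\in\mathcal{H}$, on an arbitrary measurable space $\mathcal{X}$, and
\item a prior $\eta\in\Delta_{\mathcal{H}}$ with positive entries.
\end{itemize}
The state $H$ has law $\eta$, and given $H=h$, the sample $X^n$ has law $P_h^{\otimes n}$. The \textbf{regret} of action $a$ in state $h$ is
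\begin{align}
    \ell^\reg(h,a):=\ell(h,a)-\min_{a'\in\mathcal{A}}\ell(h,a')\geq 0,
\end{align}
and $a$ is \textbf{optimal for $h$} if this regret is zero. The \textbf{optimal Bayes regret} is
\begin{align}
    R_n:=\inf_{f}\mathbb{E}\left[\ell^\reg(H,f(X^n))\right],
\end{align}
where $f$ ranges over the measurable maps from $\mathcal{X}^n$ to $\mathcal{A}$.

Fix a $\sigma$-finite measure $\mu$ that dominates every $P_h$, such as $\sum_h P_h$, and densities $p_h:\mathcal{X}\to[0,\infty)$. The expected regret of a rule $f$ is then
\begin{align}
    \int\sum_{h\in\mathcal{H}}\eta(h)\,\ell^\reg(h,f(x^n))\,p_h^{\otimes n}(x^n)\,d\mu^{\otimes n}(x^n). \label{eq:regret}
\end{align}

\section{Preliminaries and Previous Results}
\subsection{Multivariate Chernoff Information}
For a non-empty set $T\subset\mathcal{H}$, let
\begin{align}
    \mathcal{X}_T:=\{x\in\mathcal{X}: p_h(x)>0\text{ for all }h\in T\}.
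\end{align}
\begin{definition}[\cite{mishra,park}]
The \textbf{Chernoff information} of $\{P_h\}_{h\in T}$ is
\begin{align}
    C_T:=-\log\inf_{s\in\Delta_T}\int_{\mathcal{X}_T}\prod_{h\in T}p_h^{s(h)}\,d\mu. \label{eq:chernoff}
\end{align}
\end{definition}
Restricting the integral to $\mathcal{X}_T$ is the same as using the convention $0^0=0$ of \cite{park}.

\subsection{Hypothesis Exclusion}
In hypothesis exclusion, $\mathcal{A}=\mathcal{H}$, and a unit loss is incurred exactly when $a=h$. The exponent is $C_{\mathcal{H}}$. In \cite{mishra}, this is proved first for mutually absolutely continuous distributions (Theorem~6 and Appendix~A there) and then in general (Theorem~7 and Appendix~B).

Ji, Mishra, Mosonyi, and Wilde \cite{ji} gave another converse for finite-dimensional quantum states, which covers the case of finite $\mathcal{X}$. They apply a strong converse for binary testing between each hypothesis and an auxiliary one. This bounds the exponent by a divergence radius, which a minimax theorem and a variational formula identify with the Chernoff information. Convex duality likewise underlies the proof of Cram\'er's theorem by Cerf and Petit \cite{cerf}, which avoids the law of large numbers. None of these results is used below.

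\subsection{Power Means and Dini's Theorem}
For $s\in\Delta_T$, $u\in(0,\infty)^T$, and $\eps>0$, the weighted power mean of order $-\eps$ and the weighted geometric mean are
\begin{align}
    M_\eps(s,u)&:=\Big(\sum_{h\in T}s(h)\,u_h^{-\eps}\Big)^{-1/\eps},\\
    M_0(s,u)&:=\prod_{h\in T}u_h^{s(h)}.
\end{align}
Both are continuous in $s$ and lie between $\min_h u_h$ and $\max_h u_h$. It is classical \cite[Ch.~II]{hardy} that
\begin{align}
    M_\eps(s,u)\uparrow M_0(s,u)\quad\text{as }\eps\downarrow 0. \label{eq:means}
\end{align}
Indeed, the monotonicity is Jensen's inequality, and the limit follows from $u_h^{-\eps}=1-\eps\log u_h+O(\eps^2)$.

Writing $p_T(x):=(p_h(x))_{h\in T}$, we define for $\eps\geq0$
\begin{align}
    Z_{T,\eps}(s)&:=\int_{\mathcal{X}_T}M_\eps(s,p_T(x))\,d\mu(x), \label{eq:Z}\\
    \rho_{T,\eps}&:=\inf_{s\in\Delta_T}Z_{T,\eps}(s).
\end{align}
Thus \eqref{eq:chernoff} reads $\rho_{T,0}=e^{-C_T}$. For $|T|=2$, $\rho_{T,\eps}$ is one of Nielsen's Chernoff-type coefficients \cite{nielsen}, which were introduced to bound the error from above.

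We also recall \textbf{Dini's theorem} \cite[Theorem~7.13]{rudin}: if a monotone sequence of continuous real functions on a compact set converges pointwise to a continuous function, then it converges uniformly.

\section{Main Result}
The exponent is determined by the sets of states that no single action can serve.
\begin{definition}[\cite{park}]
A set $T\subset\mathcal{H}$ is \textbf{$\ell$-incompatible} if every action has positive regret in at least one state of $T$. The family of inclusion-minimal $\ell$-incompatible sets is denoted by $\mathcal{T}_\ell$.
\end{definition}

\begin{remark}\label{rem:sets}
Since $\mathcal{H}$ is finite, every $\ell$-incompatible set contains a member of $\mathcal{T}_\ell$. Since each state has an optimal action, every member of $\mathcal{T}_\ell$ has at least two elements.
\end{remark}

If $\mathcal{H}$ is not $\ell$-incompatible, a constant rule has zero regret. The following theorem, which we prove in Section~\ref{sec:proof}, covers all other problems.

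\begin{theorem}[Park and Lee {\cite[Theorem~2]{park}}]\label{thm:main}
Suppose that $\mathcal{H}$ is $\ell$-incompatible, and let $E:=\min_{T\in\mathcal{T}_\ell}C_T$. Then $0<E\leq\infty$, and
\begin{align}
    \lim_{n\to\infty}-\frac1n\log R_n=E. \label{eq:main}
\end{align}
\end{theorem}

The proof passes through two bounds that hold at every sample size. Let $L$ be the largest value of $\ell^\reg(h,a)$, and let $c$ be the smallest positive value of $\eta(h)\ell^\reg(h,a)$. We show that, for all $n\geq1$,
\begin{align}
    R_n&\leq L\sum_{T\in\mathcal{T}_\ell}e^{-nC_T}, \label{eq:upper}\\
    R_n&\geq c\,|T|^{-1/\eps}\rho_{T,\eps}^{\,n}\qquad(T\in\mathcal{T}_\ell,\ \eps>0). \label{eq:lower}
\end{align}

\subsection{Recovery of Previous Results}
Suppose that an action is a list of $m$ states, $1\leq m<|\mathcal{H}|$, with unit loss when the list misses the true state. As noted in \cite{park}, $\mathcal{T}_\ell$ then consists of the sets of size $m+1$, so $E=\min_{|T|=m+1}C_T$. The case $m=1$ is multiple hypothesis testing, and the case $m=|\mathcal{H}|-1$ is hypothesis exclusion. Our argument assumes neither case, so it also proves Chernoff's theorem on the Bayes error and the exclusion theorem of \cite{mishra}.

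\subsection{Application: A Finite-Sample Converse}
The bound \eqref{eq:lower} becomes explicit when the likelihood ratios are bounded. Let $T\in\mathcal{T}_\ell$ satisfy $C_T=E<\infty$, and suppose that $\log(p_h/p_{h'})\leq B$ on $\mathcal{X}_T$ for some $B>0$ and all $h,h'\in T$. Such a $B$ always exists if $\mathcal{X}$ is finite.

Hoeffding's lemma \cite[Lemma~A.1]{cesabianchi} states that $\log\mathbb{E}e^{\lambda Y}\leq\lambda\mathbb{E}Y+\lambda^2B^2/8$ for all real $\lambda$ if $Y$ lies in an interval of length $B$. Take $\lambda=-\eps$ and $Y=\log p_h(x)$, with $x\in\mathcal{X}_T$ fixed and $h$ drawn from $s$. This gives $M_\eps(s,p_T(x))\geq e^{-\eps B^2/8}M_0(s,p_T(x))$, and hence $\rho_{T,\eps}\geq e^{-E-\eps B^2/8}$. The usual tuning of exponential weights, $\eps=B^{-1}\sqrt{8\log|T|/n}$, turns \eqref{eq:lower} into
\begin{align}
    R_n\geq c\exp\Big(-nE-B\sqrt{\tfrac{n}{2}\log|T|}\Big).
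\end{align}
The proof of Theorem~\ref{thm:main} uses neither this bound nor the boundedness assumption.

\section{Proof}\label{sec:proof}
We show that $R_n^{1/n}\to e^{-E}<1$. Working with $n$th roots includes the case $E=\infty$. The main step is the identity \eqref{eq:key}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]

\emph{Achievability.}
Given $x^n$, mark in each $T\in\mathcal{T}_\ell$ one state of smallest likelihood $p_h^{\otimes n}(x^n)$. The set of states that receive no mark contains no member of $\mathcal{T}_\ell$. By Remark~\ref{rem:sets}, some action is optimal for all of these states; let $f(x^n)$ be such an action. Making all choices by fixed orders on $\mathcal{H}$ and $\mathcal{A}$ ensures that $f$ is measurable.

This rule incurs regret only if the true state is marked. As $\eta\leq1$, the probability that $H$ is the state marked for $T$ is at most
\begin{align}
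    \int\min_{h\in T}p_h^{\otimes n}\,d\mu^{\otimes n}
    &\leq\int_{\mathcal{X}_T^n}\prod_{h\in T}(p_h^{\otimes n})^{s(h)}\,d\mu^{\otimes n}\notag\\
    &=Z_{T,0}(s)^n
\end{align}
for every $s\in\Delta_T$. Taking the infimum over $s$ and summing over $T$ proves \eqref{eq:upper}. Hence $\limsup_n R_n^{1/n}\leq e^{-E}$.

For $T\in\mathcal{T}_\ell$, we have $\prod_{h\in T}p_h^{1/|T|}\leq|T|^{-1}\sum_{h\in T}p_h$. The inequality is strict on a set of positive measure, because $|T|\geq2$ and the $P_h$ are distinct. Integration gives $e^{-C_T}<1$, so $E>0$.

\emph{Converse.}
Fix $T\in\mathcal{T}_\ell$ and $\eps>0$. For $n\geq0$ and $x^n\in\mathcal{X}_T^n$, define the soft minimum
\begin{align}
    \Phi_n(x^n):=\Big(\sum_{h\in T}p_h^{\otimes n}(x^n)^{-\eps}\Big)^{-1/\eps}.
\end{align}
Then $\Phi_0=|T|^{-1/\eps}$ and $\Phi_n\leq p_h^{\otimes n}$ for every $h\in T$. Whatever the action $f(x^n)$ is, it has positive regret in some state of $T$. Keeping only the term of that state in \eqref{eq:regret}, we obtain
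\begin{align}
    R_n\geq c\int_{\mathcal{X}_T^n}\Phi_n\,d\mu^{\otimes n}. \label{eq:soft}
\end{align}

Let $s_{x^n}\in\Delta_T$ be the probability vector with entries $s_{x^n}(h):=p_h^{\otimes n}(x^n)^{-\eps}/\Phi_n(x^n)^{-\eps}$. For $x\in\mathcal{X}_T$,
\begin{align}
    \Phi_{n+1}(x^n,x)
    &=\Big(\sum_{h\in T}p_h^{\otimes n}(x^n)^{-\eps}\,p_h(x)^{-\eps}\Big)^{-1/\eps}\notag\\
    &=\Phi_n(x^n)\,M_\eps(s_{x^n},p_T(x)). \label{eq:key}
\end{align}
The weights $s_{x^n}$ do not depend on $x$, so
\begin{align}
    \int_{\mathcal{X}_T}\Phi_{n+1}(x^n,x)\,d\mu(x)
    &=\Phi_n(x^n)\,Z_{T,\eps}(s_{x^n})\notag\\
    &\geq\Phi_n(x^n)\,\rho_{T,\eps}.
\end{align}
By Tonelli's theorem, we may integrate out $x_n,\ldots,x_1$ in turn in \eqref{eq:soft}. This gives $R_n\geq c\,\Phi_0\,\rho_{T,\eps}^{\,n}$, which is \eqref{eq:lower}. Therefore
\begin{align}
    \liminf_{n\to\infty}R_n^{1/n}\geq\rho_{T,\eps}. \label{eq:liminf}
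\end{align}

Finally, for every $\eps\geq0$, the integrand in \eqref{eq:Z} is continuous in $s$ and bounded by the integrable function $\sum_{h\in T}p_h$. By dominated convergence and \eqref{eq:means}, the functions $Z_{T,1/k}$, $k=1,2,\ldots$, are continuous on the compact set $\Delta_T$ and increase pointwise to the continuous function $Z_{T,0}$. By Dini's theorem the convergence is uniform, so the infima converge: $\rho_{T,1/k}\to\rho_{T,0}=e^{-C_T}$. Choosing $T$ with $C_T=E$ in \eqref{eq:liminf} yields $\liminf_n R_n^{1/n}\geq e^{-E}$, and \eqref{eq:main} follows.
\end{IEEEproof}

\section{Conclusion}
We gave a self-contained proof of the regret exponent of Park and Lee. Both directions estimate the smallest likelihood in an incompatible set. A geometric mean bounds it from above and factors over the observations with fixed weights. A soft minimum bounds it from below and factors with weights that depend on the past. The two resulting rates meet as $\eps\downarrow0$.

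The converse uses only a lower bound on the integral over the next observation that is uniform in the past. It may therefore be useful for dependent observations and for adaptively chosen experiments. Whether \eqref{eq:key} has a useful analogue for noncommuting quantum states is a further question.

\end{document}
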